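# Separated Phases Imply Torpid Mixing for Nondegenerate Lattice Spin Systems in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study spin systems on $\mathbb Z^d$, $d\ge3$, with finitely many spins and a symmetric nearest-neighbor interaction that has no hard constraints and a nonsingular interaction matrix. We prove that if the pure phases form a disconnected set, as they do whenever there are at least two and at most countably many, then the Glauber dynamics on a torus of even side $L$ has mixing time $\exp(\Theta(L^{d-1}))$. Nothing is assumed about temperature, monotonicity or symmetry between the phases. As an application, the ferromagnetic $q$-state Potts model has this mixing time for every $q\ge2$, every $d\ge3$ and every temperature below the critical one. For monotone systems we also show that uniqueness of the Gibbs measure implies mixing time $\exp(o(L^{d-1}))$. The main tool is a Gaussian domination inequality that holds for every local observable of every system in the class, ferromagnetic or not.

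## 1 Introduction

A lattice spin system can be studied in space, through its Gibbs measures, or in time, through its Glauber dynamics. In the rapidly mixing regime the two descriptions are known to agree. Stroock and Zegarlinski [20] and Martinelli and Olivieri [18] showed that strong decay of correlations is equivalent to optimal mixing, and Dyer, Sinclair, Vigoda and Weitz [8] gave a combinatorial treatment. These theorems require no knowledge of the particular model.

A companion principle is widely used at the other extreme. When several phases coexist, a local Markov chain should have to build an interface to pass from one to another. The interface should have a cost proportional to its area, so the mixing time in a region of side $L$ should be exponential in $L^{d-1}$. The planar Ising model is cited in [8] as an example, but no general theorem accompanies the example.

The difficulty is that coexistence is a qualitative statement about infinite volume, and does not visibly say that interfaces cost anything. Existing proofs therefore draw on additional structure:

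- Contour expansions apply at very low temperature or with very many spin values [4, 5, 21].
- Chessboard arguments, as in [1, 15], start from a model-specific estimate showing that certain local patterns are expensive.
- Planar duality is available for the two-dimensional Potts model [12].
- For the Ising model in higher dimensions, correlation inequalities give a positive surface tension [16], and hence [2] the coarse graining of [19], at all temperatures below the critical one.

As far as we know, torpid mixing up to the critical point has not been proved even for the three-state Potts model on $\mathbb Z^3$.

We prove the principle in dimensions $d\ge3$ for an open and dense set of the potentials considered in [8], provided the pure phases do not form a connected continuum. The idea is to establish first a weak stiffness estimate that holds for all these systems: changing the average of an observable across a block of side $\ell$ costs at least order $\ell^{d-2}$. When the phases are separated, an interface cannot be smoothed out by passing through intermediate phases. The weak estimate at one large scale then starts a Peierls argument, which gives the full cost $L^{d-1}$.

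The stiffness estimate is a form of *Gaussian domination*, introduced by Fröhlich, Simon and Spencer [10]. The classical proof [9] uses a ferromagnetic quadratic coupling and reflections in planes between sites, neither of which is available for a general system. We use planes through sites, together with the invertibility of the interaction matrix.

The main theorem does not cover dimension two, hard constraints, singular interaction matrices, or regions other than even tori. We also do not know whether a system in our class can have a connected continuum of phases.

Section 2 gives the definitions and results, and Sect. 3 collects standard tools. We prove Gaussian domination in Sect. 4 and apply it to the pure phases in Sect. 5. The main theorem is proved in Sect. 6. Sections 7 and 8 treat the Potts model and the converse for monotone systems.

## 2 Definitions and statements of results

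### 2.1 Spin systems

A spin system consists of a spin space $S=\{1,\dots,q\}$, a symmetric pair potential $U:S\times S\to\mathbb R$ and a self potential $W:S\to\mathbb R$. On the torus $\mathbb T_L=(\mathbb Z/L\mathbb Z)^d$ its Gibbs distribution is

$$\mu_L(\sigma)=\frac1{Z_L}\exp\Big(-\sum_{u\sim v}U(\sigma[u],\sigma[v])-\sum_vW(\sigma[v])\Big).$$

**The side length $L$ is always even.** For a finite set $\Psi$ and a boundary configuration $\tau$, we write $\mu_\Psi^\tau$ for the corresponding distribution on $S^\Psi$. A *Gibbs measure* is a probability measure on $S^{\mathbb Z^d}$ whose conditional distributions on finite sets are the $\mu_\Psi^\tau$.

**Definition 2.1.** *The system is* nondegenerate *if the matrix $A(s,t)=e^{-U(s,t)}$ is nonsingular.*

**Example:** The *Potts model* has $U(s,t)=-\beta\mathbf 1_{s=t}$ and $W=0$. The eigenvalues of $A$ are $e^\beta-1$ and $e^\beta-1+q$, so the model is nondegenerate for all $\beta\ne0$. It is *ferromagnetic* when $\beta>0$. We write $\beta_c=\beta_c(q,d)$ for the inverse temperature at which spontaneous magnetization sets in.

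A function $F$ of the configuration is *local* if it depends on finitely many sites. Its translate by $x$ is $F_x(\sigma)=F(\sigma[\,\cdot+x])$, which also makes sense on any large torus. We write $\theta_i$ for the reflection $x_i\mapsto-x_i$ and for its action on functions.

### 2.2 The Glauber dynamics

A step of the *Glauber dynamics* picks a uniformly random site of $\mathbb T_L$ and resamples its spin from $\mu_L$ conditioned on all other spins. The *mixing time* of a chain is the first time at which it is within variation distance $1/4$ of $\mu_L$ from every initial state. For the Glauber dynamics we denote it by $T(L)$.

More generally, a Markov chain is *$\eta$-cautious* if it leaves $\mu_L$ invariant and changes at most $\eta L^d$ spins in each step. It need not be reversible.

### 2.3 Pure phases

Let $\Gamma=(2\mathbb Z)^d$. A Gibbs measure is *periodic* if it is invariant under $(m\mathbb Z)^d$ for some $m$. It is a *pure phase* if it is invariant and ergodic under $\Gamma$. Let $\mathcal P$ be the set of pure phases, with the topology of weak convergence. This is a nonempty metrizable space.

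**Definition 2.2.** *The system has* separated phases *if $\mathcal P$ is disconnected.*

A connected metric space with more than one point is uncountable. So a system with at least two, and at most countably many, pure phases has separated phases.

### 2.4 Monotone systems

Following [8], we call a system *monotone* if the spins at each site can be linearly ordered so that $\mu_\Psi^\tau$ is stochastically increasing in $\tau$ for every $\Psi$. We require the orderings to be $\Gamma$-periodic, so that they make sense on $\mathbb T_L$. The ferromagnetic and antiferromagnetic Ising models in any external field are examples.

### 2.5 Results

Our main result is the following.

**Theorem 2.3.** *Let $d\ge3$. If a nondegenerate system has separated phases, then there are $c,\eta>0$ such that, for all large even $L$, every $\eta$-cautious chain has mixing time at least $\exp(cL^{d-1})$. Moreover, $T(L)=\exp(\Theta(L^{d-1}))$.*

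Along the way we show that nothing is lost by defining pure phases in terms of $\Gamma$.

**Theorem 2.4.** *Let $d\ge3$. In a nondegenerate system, every periodic Gibbs measure is invariant under $\Gamma$ and under $\theta_1,\dots,\theta_d$, and is therefore a mixture of pure phases. The set $\mathcal P$ is compact.*

Thus a very weak temporal hypothesis has a spatial consequence. For a nondegenerate system with $d\ge3$, if $\log T(L)=o(L^{d-1})$ along some sequence of even $L$, then either the periodic Gibbs measure is unique or the pure phases form an uncountable connected set.

For the Potts model we can verify the hypothesis of Theorem 2.3 without counting the phases.

**Theorem 2.5.** *For the ferromagnetic Potts model with $d\ge3$, $q\ge2$ and $\beta>\beta_c$, we have $T(L)=\exp(\Theta(L^{d-1}))$ for even $L$.*

This complements the recent result of Yin and Khemani [22] that the continuous-time dynamics has a constant spectral gap throughout the high-temperature phase.

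Finally, there is a converse for monotone systems.

**Theorem 2.6.** *Let $d\ge2$. If a monotone system has a unique Gibbs measure, then $T(L)=\exp(o(L^{d-1}))$ for even $L$.*

When a monotone system has several Gibbs measures, the maximal and minimal ones are distinct pure phases. So for $d\ge3$, a monotone nondegenerate system with at most countably many pure phases has $T(L)=\exp(\Theta(L^{d-1}))$ *if and only if* its Gibbs measure is not unique.

## 3 Preliminaries

### 3.1 From the Torus to Infinite Volume

We use the ergodic theorem and the uniqueness of the ergodic decomposition freely. We also use the fact that the ergodic components of a $(m\mathbb Z)^d$-invariant Gibbs measure are Gibbs measures [11, Ch. 14].

The next lemma transfers exponential estimates from the torus to Gibbs measures. Regard $\Lambda_L=\{1,\dots,L-1\}^d$ as a subset of both $\mathbb Z^d$ and $\mathbb T_L$.

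**Lemma 3.1.** *There is a constant $C_0$ such that the following hold for every Gibbs measure $\nu$.*

*(i) If $G\ge0$ depends only on $\Lambda_L$, then $\nu(G)\le e^{C_0L^{d-1}}\mu_L(G)$.*

*(ii) Suppose $\nu$ is $(m\mathbb Z)^d$-invariant and $G$ is local. Let $X_L=(m\mathbb Z)^d\cap[r,L-r]^d$, where the constant $r$ is large enough that each $G_x$, $x\in X_L$, depends only on $\Lambda_L$. If $\mu_L(\exp\sum_{x\in X_L}G_x)\le e^{b|X_L|}$ for all large $L$, then $\nu(G)\le b$.*

**Proof:** On $\Lambda_L$, both measures are mixtures of the $\mu_{\Lambda_L}^\tau$. Changing $\tau$ changes every energy by $O(L^{d-1})$, which gives (i). For (ii), Jensen's inequality and (i) give $|X_L|\nu(G)\le C_0L^{d-1}+b|X_L|$. Now let $L\to\infty$. ■

### 3.2 Reflections

For an integer $y$, the reflection $\theta:x_i\mapsto2y-x_i$ of $\mathbb T_L$ fixes the planes $x_i=y$ and $x_i=y+L/2$ and exchanges the two halves between them. Given the spins on these planes, the halves are independent and their laws are mirror images. By the Cauchy–Schwarz inequality, if the events $E$ and $E'$ depend on opposite halves, then

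$$\mu_L(E\cap E')^2\le\mu_L(E\cap\theta E)\,\mu_L(E'\cap\theta E').\tag{1}$$

This is reflection positivity through sites [9].

### 3.3 Upper Bounds on the Mixing Time

The *Poincaré constant* of a distribution $\mu$ is the least $K$ such that $\operatorname{Var}_\mu f\le K\sum_v\mu(\operatorname{Var}_vf)$ for all $f$. Here $\operatorname{Var}_v$ is the variance given all spins except the one at $v$. We need three standard facts [14, 17].

- The Poincaré constant of a product measure is the largest of those of its factors.
- If $\mu_L$ has Poincaré constant $K$, then $T(L)=O(L^{2d}K)$.
- Suppose $\Psi$ has *cutwidth* at most $w$, meaning that its sites can be ordered so that at most $w$ edges join any initial segment to the rest of $\Psi$. Then $\mu_\Psi^\tau$ has Poincaré constant at most $|\Psi|e^{O(w+1)}$, uniformly in $\tau$.

In particular $T(L)\le\exp(O(L^{d-1}))$ for every system. So only the lower bound in Theorem 2.3 needs proof.

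## 4 Gaussian Domination for Nondegenerate Systems

Throughout this section the system is nondegenerate.

**Definition 4.1.** *A local function $G$ is* dominated *if there is a constant $C$ such that, for all large $L$ and all real numbers $(a_x)_{x\in\mathbb T_L}$,*

$$\mu_L\Big(\exp\sum_xa_xG_x\Big)\le\exp\Big(C\sum_xa_x^2\Big).\tag{2}$$

**Theorem 4.2.** *For every local $F$ and every $i$, the functions $F-\theta_iF$ and $F_{2e_i}-F$ are dominated.*

By Hölder's inequality the dominated functions form a linear space, which is clearly closed under translation. Also, for any fixed $r$ it suffices to prove (2) when the points with $a_x\neq0$ are pairwise at distance more than $r$ and their first coordinates have the same parity. Indeed, the torus can be partitioned into a bounded number of such sets, and Hölder's inequality applies again.

We take $i=1$ and write $\theta=\theta_1$. *Layer $j$* is the plane $x_1=j$. The heart of the proof is the following case. It rests on the fact that an antisymmetric perturbation of the identity matrix changes its norm only to second order.

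**Lemma 4.3.** *If $G$ is local, depends only on layers $-1,0,1$, and satisfies $\theta G=-G$, then $G$ is dominated.*

**Proof:** Choose a finite $Y\subset\mathbb Z^{d-1}$ such that $G$ depends only on $\{-1,0,1\}\times Y$. Write $G=G(s,t,s')$ in terms of the three layers, so that $G(s',t,s)=-G(s,t,s')$. We may assume that $a$ is supported on even layers, and that within each layer the *patches* $x+(\{0\}\times Y)$ with $a_x\ne0$ are disjoint and nonadjacent.

We use matrices indexed by the configurations of one layer. Let $D$ be the diagonal matrix of the Boltzmann weights within a layer, and let $\mathbf A$ be the tensor power of $A$ that joins consecutive layers. For even $j$ put

$$B_j(s,s')=\sum_t\mathbf A(s,t)D(t,t)\mathbf A(t,s')\exp\Big(\sum_{x:\,x_1=j}a_xG_x(s,t,s')\Big).$$

The left side of (2) is $Z_L^{-1}\operatorname{Tr}(B_0DB_2D\cdots B_{L-2}D)$. When $a=0$, each $B_j$ equals the positive definite matrix $B=\mathbf AD\mathbf A$. We claim that, in operator norm,

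$$\|B^{-1/2}B_jB^{-1/2}\|\le\lambda_j:=\exp\Big(C\sum_{x:\,x_1=j}a_x^2\Big).\tag{3}$$

Split the sum defining $B_j$ according to the restriction $\omega$ of $t$ to the sites outside the patches. Since the patches are nonadjacent, this gives

$$B_j=\sum_\omega M_\omega^a,\qquad M_\omega^a=w_\omega\,u_\omega u_\omega^{\mathsf T}\otimes\bigotimes_xK_{x,\omega}^{a_x}.$$

Here $w_\omega>0$, the vector $u_\omega(s)=\prod_vA(s[v],\omega[v])$ is a product over the sites outside the patches, and $x$ runs over the patches in layer $j$. Each patch contributes a matrix of the form

$$K^\alpha(s,s')=\sum_{t\in S^Y}A^{\otimes Y}(s,t)\,g(t)\,A^{\otimes Y}(t,s')\,e^{\alpha G(s,t,s')}.$$

The positive function $g$ depends only on the spins of $\omega$ next to the patch, so it belongs to a finite family independent of $L$.

By nondegeneracy $K^0$ is positive definite. The derivative of $K^\alpha$ at $\alpha=0$ is antisymmetric. Hence, for $|\alpha|\le1$,

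$$(K^0)^{-1/2}K^\alpha(K^0)^{-1/2}=I+\alpha\Xi+O(\alpha^2)$$

with $\Xi$ antisymmetric. Since $\|I+\alpha\Xi\|^2=1+\alpha^2\|\Xi\|^2$, the left side has norm at most $e^{C\alpha^2}$. For $|\alpha|>1$ its norm is $e^{O(|\alpha|)}$, so the same bound holds after increasing $C$.

Taking tensor products, $M_\omega^a=(M_\omega^0)^{1/2}O_\omega(M_\omega^0)^{1/2}$ for a matrix $O_\omega$ of norm at most $\lambda_j$. For any vectors $f,f'$, the Cauchy–Schwarz inequality now gives

$$|\langle f,B_jf'\rangle|\le\lambda_j\sum_\omega\langle f,M_\omega^0f\rangle^{1/2}\langle f',M_\omega^0f'\rangle^{1/2}\le\lambda_j\langle f,Bf\rangle^{1/2}\langle f',Bf'\rangle^{1/2}.$$

This proves (3).

Finally, let $O_j=B^{-1/2}B_jB^{-1/2}$ and let $H$ be the positive definite matrix $B^{1/2}DB^{1/2}$. Hölder's inequality for Schatten norms gives

$$\operatorname{Tr}\prod_{j\text{ even}}(B_jD)=\operatorname{Tr}\prod_{j\text{ even}}(O_jH)\le\Big(\prod_j\lambda_j\Big)\operatorname{Tr}H^{L/2}=Z_L\prod_j\lambda_j,$$

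which is (2). ■

Call a local function *null* if, for some site $y$, its conditional expectation given all spins except the one at $y$ vanishes identically. Null functions are dominated. To see this, take the points with $a_x\ne0$ far apart and condition on all spins except those at the sites $x+y$. The $G_x$ become independent, bounded and centered, so Hoeffding's lemma gives (2).

**Lemma 4.4.** *Every local function is the sum of finitely many null functions and a local function of layers $-1,0,1$.*

**Proof:** Suppose the highest layer on which $F$ depends is $m\ge2$. Let $v$ be a site of this layer on which $F$ depends, and let $y=v-e_1$. Write $s$ and $t$ for the spins at $v$ and $y$, and $\omega$ for all other spins. The conditional law of $t$ is proportional to $A(s,t)g_\omega(t)$, where $g_\omega>0$ depends only on the neighbors of $y$ other than $v$. Since $A$ is invertible, the equations

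$$\sum_tA(s,t)g_\omega(t)F'(t,\omega)=\sum_tA(s,t)g_\omega(t)F(s,t,\omega)\qquad(s\in S)$$

determine a local function $F'$ that does not depend on $v$. By construction $F-F'$ is null.

Any site on which $F'$ depends and $F$ does not lies in layer $m-1$ or $m-2$. So finitely many such steps remove all dependence on layer $m$, and then on all layers above $1$. The layers below $-1$ are removed in the same way. ■

**Proof of Theorem 4.2:** Let $F'$ be the three-layer function given by Lemma 4.4. Reflections of null functions are null, so $F-\theta F$ differs from $F'-\theta F'$ by a sum of null functions. It is therefore dominated, by Lemma 4.3.

Applying this to $F_{e_1}$ and translating by $e_1$ shows that $F_{2e_1}-\theta F$ is dominated. Subtracting $F-\theta F$ gives the second assertion. ■

## 5 The Structure of the Pure Phases

In this section and the next, the system is nondegenerate and $d\ge3$. We put $\gamma=(d-2)/2$, so that $\gamma\ge1/2$.

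An *$r$-block* is a set $Q=z+\{0,2,\dots,2r-2\}^d$ with $z\in\Gamma$, in $\mathbb Z^d$ or in a torus large enough to contain it. Two $r$-blocks are *adjacent* if they differ by a translation $\pm2re_i$. For a local function $F$, let $F_Q=r^{-d}\sum_{x\in Q}F_x$. The constants below, and the lower bound on $L$, may depend on $F$ but not on the sizes of the blocks.

**Lemma 5.1.** *There is a constant $C_1$ with the following property. For any family of disjoint $r$-blocks in $\mathbb T_L$, and any $n$ distinct adjacent pairs $\{Q,Q^*\}$ from this family,*

$$\mu_L\Big(\exp\Big(r^\gamma\sum|F_Q-F_{Q^*}|\Big)\Big)\le e^{C_1n}.$$

**Proof:** If $Q^*=Q+2re_i$, telescoping gives

$$F_{Q^*}-F_Q=\sum_{x\in Q\cup Q^*}b_x(F_{x+2e_i}-F_x),\qquad0\le b_x\le r^{1-d}.$$

Fix a sign for each pair. A block belongs to at most two pairs in each direction. So $r^\gamma\sum\pm(F_Q-F_{Q^*})$ is a combination of at most $2nr^d$ of the differences $F_{x+2e_i}-F_x$, with coefficients of size at most $2r^{\gamma+1-d}$. The squares of these coefficients sum to at most $8n$. Apply Theorem 4.2 and Hölder's inequality over the $d$ directions, and then sum over the $2^n$ choices of signs. ■

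The next lemma says that a large block is nearly homogeneous, however many scales it contains. It depends on $d\ge3$, which makes the fluctuations at different scales summable.

Let $R\le\ell$ be powers of two, and partition an $\ell$-block $Q$ into $R$-blocks $Q'$. Let $\Delta_R(Q)$ be the average of $|F_{Q'}-F_Q|$ over these sub-blocks.

**Lemma 5.2.** *There is a constant $C_2$ such that, for any disjoint $\ell$-blocks $Q_1,\dots,Q_n$ in $\mathbb T_L$,*

$$\mu_L\Big(\exp\Big(2^{-d}\ell^\gamma\sum_{j=1}^n\big(\Delta_R(Q_j)-C_2R^{-\gamma}\big)\Big)\Big)\le1.$$

**Proof:** Subdivide each $Q_j$ dyadically. For $r=R,2R,\dots,\ell/2$, let $E_r$ be the sum of $|F_{Q'}-F_{Q''}|$ over all adjacent pairs of $r$-blocks with a common parent. There are $\frac d2n(\ell/r)^d$ such pairs.

A block average differs from that of its parent by at most the sum of these differences over the children of that parent. Telescoping over the scales gives

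$$2^{-d}\ell^\gamma\sum_j\Delta_R(Q_j)\le2^{-d}\ell^\gamma\sum_r(2r/\ell)^dE_r=\sum_r\alpha_r\,r^\gamma E_r,\qquad\alpha_r=(r/\ell)^{d-\gamma}.$$

Since $\sum_r\alpha_r\le1$, Hölder's inequality and Lemma 5.1 bound the logarithm of the exponential moment of this quantity by

$$\sum_r\alpha_rC_1\frac d2n\Big(\frac\ell r\Big)^d=\frac{dC_1n}2\sum_r\Big(\frac\ell r\Big)^\gamma\le2dC_1n\Big(\frac\ell R\Big)^\gamma.$$

So we may take $C_2=2^{d+1}dC_1$. ■

**Proof of Theorem 2.4:** Let $\nu$ be a periodic Gibbs measure and let $G$ be dominated. Lemma 3.1(ii), applied to $tG$, gives $t\nu(G)\le Ct^2$ for all real $t$. Hence $\nu(G)=0$, and the invariance statements follow from Theorem 4.2.

Next let $\nu\in\mathcal P$. Lemmas 5.2 and 3.1(ii), with $m=2\ell$, give $\nu(\Delta_R(Q))\le C_2R^{-\gamma}$ for every $\ell$-block $Q$. As $\ell\to\infty$, the average $F_Q$ converges to $\nu(F)$ in $L^1(\nu)$. Therefore

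$$\nu\big(|F_{Q'}-\nu(F)|\big)\le C_2R^{-\gamma}\quad\text{for every $R$-block }Q'.\tag{4}$$

The constant does not depend on $\nu$, so (4) passes to weak limits of pure phases. Such a limit is a $\Gamma$-invariant Gibbs measure under which the block averages of every local function converge to a constant. It is therefore ergodic. Thus $\mathcal P$ is closed, and hence compact. ■

**Remark:** Every pure phase is ergodic under $(2\ell\mathbb Z)^d$ for every $\ell$. Indeed, its ergodic components under this group are periodic Gibbs measures. They are therefore $\Gamma$-invariant, and so almost all equal to the phase itself.

**Lemma 5.3.** *If the phases are separated, there is a local function $F$, invariant under every $\theta_i$, such that $|\nu(F)|\ge1$ for all $\nu\in\mathcal P$ and both signs occur.*

**Proof:** Partition $\mathcal P$ into two nonempty compact sets. The mixtures of the phases in each part form a compact convex set of measures. These two convex sets are disjoint, by uniqueness of the ergodic decomposition. By the Hahn–Banach theorem they are strictly separated by a continuous function, and hence by a local one.

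An affine rescaling gives the required inequalities. By Theorem 2.4, averaging over the group generated by the $\theta_i$ does not change any of the values $\nu(F)$. ■

## 6 From Separated Phases to Torpid Mixing

We now prove Theorem 2.3. Fix $F$ as in Lemma 5.3, and a power of two $R$ with $C_2R^{-\gamma}\le1/8$. The block size $\ell\ge R$ will be a large power of two. The *sign* of an $\ell$-block $Q$ is $+$ if $F_Q>0$, and $-$ otherwise.

### 6.1 The Cost of an Interface

We first show that a large block is unlikely to have an average near zero. On the scale $R$ it must resemble a mixture of pure phases, and by Lemma 5.2 it cannot contain much of both kinds.

Let $V(Q)$ be the average of $|F_{Q'}|$ over the $R$-blocks $Q'$ that partition $Q$. Let $\Lambda(Q)$ be the smallest box containing $Q$ and all sites on which the $F_x$, $x\in Q$, depend.

**Lemma 6.1.** *There is $c_1>0$ such that, for all large $\ell$, every $\ell$-block $Q$ and every $\tau$,*

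$$\mu_{\Lambda(Q)}^\tau\big(V(Q)\le3/4\big)\le e^{-c_1\ell^d}.$$

**Proof:** Let $n=(\ell/R)^d$, and let $\mu^{\tau,t}$ be the distribution proportional to $e^{-tnV(Q)}\mu_{\Lambda(Q)}^\tau$. We claim that there is $t_0>0$ such that $\mu^{\tau,t}(V(Q))\ge7/8$ for all large $\ell$, all $\tau$ and all $t\in[0,t_0]$.

If not, there is a sequence of counterexamples with $t\to0$ and $\ell\to\infty$. Extend each $\tau$ arbitrarily to $\mathbb Z^d$, translate the configuration so that a uniformly random sub-block becomes the $R$-block $Q_0$ at the origin, and take a subsequential weak limit $\nu$. Then $\nu$ is $(2R\mathbb Z)^d$-invariant and $\nu(|F_{Q_0}|)\le7/8$. It is a Gibbs measure, because the tilt changes the conditional probabilities on any fixed finite set by a factor $1+O(t)$.

By Theorem 2.4, $\nu$ is a mixture of pure phases $\nu'$. Each satisfies $\nu'(|F_{Q_0}|)\ge|\nu'(F)|\ge1$. This contradiction proves the claim.

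Integrating the claim over $t$ gives $\log\mu_{\Lambda(Q)}^\tau(e^{-t_0nV(Q)})\le-7t_0n/8$. By Markov's inequality, the probability in the lemma is at most $e^{-t_0n/8}$. ■

**Lemma 6.2.** *Let $p>0$. If $\ell$ is large enough, the following holds for all large $L$. For any family of disjoint $\ell$-blocks in $\mathbb T_L$ and any $n$ distinct adjacent pairs from it, the probability that every pair has opposite signs is at most $p^n$.*

**Proof:** Greedily select $n'\ge n/C_d$ of the pairs so that blocks from different pairs are at $\ell^\infty$-distance at least $\ell$. Here $C_d$ depends only on $d$.

Since $|F_Q|\ge V(Q)-\Delta_R(Q)$, a pair $\{Q,Q^*\}$ with opposite signs satisfies at least one of the following:

- (a) $|F_Q-F_{Q^*}|\ge1$;
- (b) one of the two blocks has $\Delta_R\ge1/4$;
- (c) one of the two blocks has $V\le3/4$.

This gives five possible events for each selected pair. Consider $m$ specified events of one type, belonging to different selected pairs. For type (a), their joint probability is at most $e^{-(\ell^\gamma-C_1)m}$, by Lemma 5.1. For type (b) it is at most $e^{-2^{-d}\ell^\gamma m/8}$, by Lemma 5.2. For type (c) it is at most $e^{-c_1\ell^dm}$, by Lemma 6.1 and the Markov property, since the boxes $\Lambda(Q)$ involved are disjoint and nonadjacent when $\ell$ is large.

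In every case the bound is at most $\varepsilon_\ell^m$, where $\varepsilon_\ell\to0$ as $\ell\to\infty$. In any assignment of events to the selected pairs, some type occurs at least $n'/3$ times. The total probability is thus at most $(5\varepsilon_\ell^{1/3})^{n'}$, which is at most $p^n$ for large $\ell$. ■

An *$N$-array* is an $N\ell$-block partitioned into $N^d$ $\ell$-blocks. It is *mixed* if the fraction of $+$ blocks lies in $[1/4,3/4]$. The next lemma is a Peierls argument in the spirit of Deuschel and Pisztora [7].

**Lemma 6.3.** *We can fix $\ell$ so that, for all large $L$, any $m$ disjoint $N$-arrays in $\mathbb T_L$ are all mixed with probability at most $\exp(-mN^{d-1}/8)$.*

**Proof:** View an array as a grid graph whose vertices are its blocks. Call two edges *linked* if they lie in a common unit square. A *contour* is a component, under linking, of the set of edges that join opposite signs.

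Each unit square contains an even number of such edges, all in the same contour. The unit squares generate the cycle space of the grid. Hence each contour $\kappa$ is by itself the edge boundary of a vertex set $I_\kappa$, which we choose with $|I_\kappa|\le N^d/2$. The symmetric difference of the sets $I_\kappa$ is the set of all blocks of one sign. So a mixed array has $\sum_\kappa|I_\kappa|\ge N^d/4$.

The edge-isoperimetric inequality in the grid [3] says that a set $I$ of at most $N^d/2$ vertices has at least $|I|^{1-1/d}$ boundary edges. Put $u(\kappa)=|I_\kappa|/N$. Then

$$u(\kappa)\le|\kappa|\qquad\text{and}\qquad u(\kappa)\le|\kappa|^2/N.$$

The $m$ arrays contain at most $mdN^d(C'_d)^s$ possible contours with $s$ edges, where $C'_d$ depends only on $d$. Expand the product $\prod_\kappa(1+(e^{u(\kappa)}-1))$ over the contours present in all the arrays. Distinct contours of a configuration are edge-disjoint, so Lemma 6.2 gives

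$$\mu_L\Big(\exp\sum_\kappa u(\kappa)\Big)\le\prod_{\text{possible }\kappa}\Big(1+(e^{u(\kappa)}-1)p^{|\kappa|}\Big)\le\exp\Big(mdN^{d-1}\sum_{s\ge1}s^2(eC'_dp)^s\Big).$$

Choose $p$, and then $\ell$, so that the right side is at most $\exp(mN^{d-1}/8)$. If all the arrays are mixed then $\sum_\kappa u(\kappa)\ge mN^{d-1}/4$, and Markov's inequality completes the proof. ■

### 6.2 The Bottleneck

Lemma 6.3 does not by itself give a bottleneck. With no symmetry between the phases, one sign might be so rare on the torus that it is less likely than an interface. All that Lemma 3.1 tells us is that its disadvantage is at most $C_0L^{d-1}$ in the exponent.

We deal with this as in nucleation theory, by looking at the first droplet of side about $L/k$. Such a droplet recovers at most a fraction $k^{-d}$ of the disadvantage, while its surface costs order $(L/k)^{d-1}$. For large $k$ the surface term wins. Repeated reflection, as in the chessboard estimate [9], makes this precise.

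**Proof of Theorem 2.3:** The probability under $\mu_L$ that an $\ell$-block has sign $+$ is the same for all blocks. We assume it is at most $1/2$. Otherwise we exchange the roles of the two signs in what follows, with no change in the constants. Call an array *positive* if at least half of its blocks have sign $+$.

Fix a power of two $k\ge\max\{2,16C_0(4\ell)^{d-1}\}$, and put $h=d\log_2k$ and $N=\lfloor L/(4k\ell)\rfloor$. The *cutting planes* $x_i=\lfloor jL/k\rfloor$ divide the torus into $k^d$ cells, indexed by $z\in(\mathbb Z/k\mathbb Z)^d$. These planes come in antipodal pairs.

For $1\le t\le L/(8k)$, a *$t$-arrangement* is a choice of one $N$-array for each cell $z$, with center within $\ell^\infty$-distance $t$ of the point $(z+(\frac12,\dots,\frac12))L/k$. The slack $t$ is needed because $k$ may not divide $L$. The arrays are at distance at least $L/(8k)-1$ from the cutting planes. So for large $L$, the signs in each array depend only on the interior of its cell.

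For a set $J$ of cells, define

$$\pi(J,t)=\max_{t\text{-arrangements}}\mu_L\big(\text{all arrays are positive, and those in }J\text{ are mixed}\big).$$

This is nondecreasing in $t$. We have two claims, both for large $L$.

**Claim 1.** $\pi(\emptyset,t)\ge\frac12e^{-C_0L^{d-1}}$.

**Claim 2.** *If $t+2h\le L/(8k)$, then for every cell $z$,*

$$\pi(\{z\},t)\le\pi(\emptyset,t+2h)^{1-k^{-d}}e^{-N^{d-1}/8}.$$

We first deduce the theorem. The progression $t=1,1+2h,1+4h,\dots$ has order $L$ terms below $L/(8k)$. By Claim 1, $\log\pi(\emptyset,t)$ increases by only $O(L^{d-1})$ along it. So for some $t$ with $t+2h\le L/(8k)$,

$$\pi(\emptyset,t+2h)\le e^{O(L^{d-2})}\pi(\emptyset,t).$$

Take a $t$-arrangement attaining $\pi(\emptyset,t)$. Let $\Omega^+$ be the event that all its arrays are positive, and let $\Omega^0\subseteq\Omega^+$ be the event that in addition some array is mixed. By the two claims,

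$$\frac{\mu_L(\Omega^0)}{\mu_L(\Omega^+)}\le\exp\Big(\frac{C_0L^{d-1}}{k^d}-\frac{N^{d-1}}8+O(L^{d-2})\Big)\le e^{-c_2L^{d-1}}$$

for some $c_2>0$. The last step uses the choice of $k$.

On $\Omega^+\setminus\Omega^0$, more than $3/4$ of the blocks of every array have sign $+$. The expected fraction is at most $1/2$, so this event has probability at most $2/3$. Hence $\mu_L(\Omega^+)\le0.7$ for large $L$.

A single spin affects the signs of a bounded number of blocks. So there is $\eta>0$ such that one step of an $\eta$-cautious chain changes at most $N^d/4$ signs. Such a chain can leave $\Omega^+$ only from $\Omega^0$.

Start the chain from $\mu_L(\cdot\mid\Omega^+)$. By invariance of $\mu_L$, its law at every time is at most $\mu_L(\cdot)/\mu_L(\Omega^+)$. It therefore leaves $\Omega^+$ within $n$ steps with probability at most $ne^{-c_2L^{d-1}}$. If $n<\frac1{20}e^{c_2L^{d-1}}$, its variation distance from $\mu_L$ exceeds $0.95-0.7=1/4$. This proves the theorem, given the claims.

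**Proof of Claim 1:** Let $\nu\in\mathcal P$ have $\nu(F)\ge1$. By (4), applied at scale $\ell$, a block has sign $+$ with $\nu$-probability at least $7/8$. Since $\nu$ is ergodic under $(2\ell\mathbb Z)^d$, the $\nu$-probability that an $N$-array is positive tends to $1$ as $N\to\infty$.

So for large $L$, the $k^d$ arrays of any arrangement are all positive with $\nu$-probability at least $1/2$. This event depends only on $\Lambda_L$, and Lemma 3.1(i) applies. □

**Proof of Claim 2:** Reflection in a cutting plane preserves $\Gamma$ and maps arrays to arrays. Since $F$ is reflection invariant, it also preserves the signs of the blocks. The arrays of a $t$-arrangement in one half of the torus, together with their mirror images, form a $(t+2)$-arrangement.

Let $J$ be a rectangle of cells whose side lengths are powers of two, and suppose some side is shorter than $k$. Reflect in a cutting plane that bounds $J$ in that direction. Then $J$ lies in one half of the torus, and its union $J'$ with its mirror image is a rectangle of twice the volume. By (1),

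$$\pi(J,t)^2\le\pi(J',t+2)\,\pi(\emptyset,t+2).$$

Starting from $J=\{z\}$, we reach the set $J_{\rm all}$ of all cells after $h$ steps. Since $2^h=k^d$,

$$\pi(\{z\},t)\le\pi(J_{\rm all},t+2h)^{k^{-d}}\,\pi(\emptyset,t+2h)^{1-k^{-d}}.$$

By Lemma 6.3 with $m=k^d$, the first factor is at most $e^{-N^{d-1}/8}$. □

This finishes the proof of Theorem 2.3. ■

## 7 The Potts Model

We use the random-cluster representation, for which see [13]. Given the spins, declare each edge with equal endpoints *open* with probability $1-e^{-\beta}$, independently, and declare all other edges closed. We need the following known facts.

- Under $\mu_L$, given the states of the edges outside a fixed finite set $E$, the law on $E$ stochastically dominates the free random-cluster measure $\phi_E^0$.
- The measures $\phi_E^0$ converge to a measure $\phi^0$ as $E$ increases to the whole lattice. For $\beta>\beta_c$, the origin lies in an infinite open cluster with positive $\phi^0$-probability.
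- A $\Gamma$-invariant percolation with *finite energy* has at most one infinite cluster [6]. Finite energy means that either state of an edge has positive conditional probability given the other edges.

**Proof of Theorem 2.5:** By Theorem 2.3, it suffices to show that the phases are separated. Let $\nu\in\mathcal P$, and let $\phi$ be the law of its open edges. We first show that

$$\phi(I\cap J)\ge\phi_E^0(I)\,\phi(J)\tag{5}$$

whenever $I$ is an increasing event on a finite edge set $E$ and $J$ depends on finitely many edges outside $E$.

Put $G=\mathbf 1_J(\phi_E^0(I)-\mathbf 1_I)$. Take an even $m$ so large that the translates of $G$ by $(m\mathbb Z)^d$ involve disjoint sets of edges. On the torus, first reveal the edges outside the sets $E+x$, $x\in X_L$, and then reveal these sets one at a time. Each $G_x$ is bounded by $1$ and has nonpositive conditional mean. So for $t>0$ the expectation of $\exp(t\sum_xG_x)$ is at most $e^{t^2|X_L|}$.

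Lemma 3.1 remains valid for functions of the edges, since the edges are generated from the spins by the same local rule in both settings. Thus $\phi(G)\le t$, and letting $t\to0$ gives (5).

With $J$ the sure event, (5) shows that $\phi$ dominates $\phi^0$. Hence the probability $\vartheta$ that the origin lies in an infinite cluster is positive. With $E$ a single edge, (5) shows that every edge has positive conditional probability of being open. Every edge also has conditional probability at least $e^{-\beta}$ of being closed. So there is at most one infinite cluster.

The joint law of the spins and edges is $\Gamma$-ergodic, being a factor of the product of $\nu$ with an i.i.d. field. The infinite cluster therefore exists almost surely and has a deterministic spin. The spin of a finite cluster is uniform, since changing it does not alter the joint weight of spins and edges. It follows that

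$$\nu(\sigma[0]=1)-\frac1q\in\Big\{\vartheta\Big(1-\frac1q\Big),\ -\frac\vartheta q\Big\}.$$

The left side is a continuous function on $\mathcal P$ that never vanishes. By symmetry among the spins it takes both signs. Hence $\mathcal P$ is disconnected. ■

## 8 From Torpid Mixing to Coexistence: The Monotone Case

The converse is a two-block argument of a standard kind [17], and we claim no novelty for the method. Under uniqueness, two boundary configurations can be made to agree on most of a distant plane. They can then be made to agree on all of it at a cost of $o(L^{d-1})$.

**Proof of Theorem 2.6:** Fix $k$ and consider the planes $x_1=\lfloor jL/(4k)\rfloor$, $0\le j<4k$. Let $X$, $Y$ and $\Pi$ be the unions of the planes with $j\equiv0\pmod4$, with $j\equiv2\pmod4$, and with $j$ odd, respectively. Then $\Pi$ separates $X$ from $Y$.

By uniqueness, the law of the spin at a site of $\Pi$ changes by $o(1)$ as the configuration on $X$ varies, uniformly in the site. Let $P$ and $P'$ be the laws on $S^\Pi$ given two configurations on $X$. Couple them monotonically between the laws given the maximal and minimal configurations on $X$. Each site of $\Pi$ then disagrees with probability $o(1)$. So for some $\delta=o(1)$, with probability at least $1/2$ there are at most $\delta|\Pi|$ disagreements.

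Changing one spin changes $P'$ by a bounded factor. Hence a pair $(\xi,\xi')$ with at most $\delta|\Pi|$ disagreements has probability, under the coupling, at most

$$\min\{P(\xi),P'(\xi')\}\le e^{O(\delta|\Pi|)}\min\{P(\xi),P'(\xi)\}.$$

For each $\xi$ there are $e^{o(|\Pi|)}$ such $\xi'$. Summing over these pairs gives

$$\sum_\xi\min\{P(\xi),P'(\xi)\}\ge\alpha,\qquad\alpha=e^{-o(L^{d-1})}.$$

By the Markov property, any two conditional laws of $\sigma[Y]$ given $\sigma[X]$ are thus within variation distance $1-\alpha$.

Let $\rho$ be the maximal correlation between functions of $\sigma[X]$ and functions of $\sigma[Y]$. Then $\rho^2$ is the second eigenvalue of the chain that samples $\sigma[Y]$ given $\sigma[X]$, and then $\sigma[X]$ given $\sigma[Y]$. So $\rho^2\le1-\alpha$. On centered functions the sum of the two conditional expectation operators has norm at most $1+\rho$. Therefore

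$$\operatorname{Var}_{\mu_L}f\le\frac2\alpha\,\mu_L\Big(\operatorname{Var}\big(f\mid\sigma[X]\big)+\operatorname{Var}\big(f\mid\sigma[Y]\big)\Big).$$

Given $\sigma[X]$ or $\sigma[Y]$, the measure is a product over $k$ slabs. Ordering the sites of a slab lexicographically, with the second coordinate most significant, shows that its cutwidth is $O(L^{d-1}/k+L^{d-2})$. The facts in Sect. 3.3 now give

$$\log T(L)\le O(L^{d-1}/k)+o(L^{d-1}),$$

where the constant in the first term does not depend on $k$. Since $k$ is arbitrary, the theorem follows. ■

## References

[1] M. Biskup and R. Kotecký, Forbidden gap argument for phase transitions proved by means of chessboard estimates, *Comm. Math. Phys.* **264**, 631–656 (2006).

[2] T. Bodineau, Slab percolation for the Ising model, *Probab. Theory Related Fields* **132**, 83–118 (2005).

[3] B. Bollobás and I. Leader, Edge-isoperimetric inequalities in the grid, *Combinatorica* **11**, 299–314 (1991).

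[4] C. Borgs, J.T. Chayes, A. Frieze, J.H. Kim, P. Tetali, E. Vigoda and V.H. Vu, Torpid mixing of some Monte Carlo Markov chain algorithms in statistical physics, *Proc. 40th IEEE FOCS*, 218–229 (1999).

[5] C. Borgs, J.T. Chayes and P. Tetali, Tight bounds for mixing of the Swendsen–Wang algorithm at the Potts transition point, *Probab. Theory Related Fields* **152**, 509–557 (2012).

[6] R.M. Burton and M. Keane, Density and uniqueness in percolation, *Comm. Math. Phys.* **121**, 501–505 (1989).

[7] J.-D. Deuschel and A. Pisztora, Surface order large deviations for high-density percolation, *Probab. Theory Related Fields* **104**, 467–482 (1996).

[8] M. Dyer, A. Sinclair, E. Vigoda and D. Weitz, Mixing in time and space for lattice spin systems: a combinatorial view, *Random Structures Algorithms* **24**, 461–479 (2004).

[9] J. Fröhlich, R. Israel, E.H. Lieb and B. Simon, Phase transitions and reflection positivity I, *Comm. Math. Phys.* **62**, 1–34 (1978); II, *J. Stat. Phys.* **22**, 297–347 (1980).

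[10] J. Fröhlich, B. Simon and T. Spencer, Infrared bounds, phase transitions and continuous symmetry breaking, *Comm. Math. Phys.* **50**, 79–95 (1976).

[11] H.-O. Georgii, *Gibbs Measures and Phase Transitions*, de Gruyter, Berlin (1988).

[12] R. Gheissari and E. Lubetzky, Mixing times of critical two-dimensional Potts models, *Comm. Pure Appl. Math.* **71**, 994–1046 (2018).

[13] G. Grimmett, *The Random-Cluster Model*, Springer, Berlin (2006).

[14] C. Kenyon, E. Mossel and Y. Peres, Glauber dynamics on trees and hyperbolic graphs, *Proc. 42nd IEEE FOCS*, 568–578 (2001).

[15] R. Kotecký and S.B. Shlosman, First-order phase transitions in large entropy lattice models, *Comm. Math. Phys.* **83**, 493–515 (1982).

[16] J.L. Lebowitz and C.-E. Pfister, Surface tension and phase coexistence, *Phys. Rev. Lett.* **46**, 1031–1033 (1981).

[17] F. Martinelli, Lectures on Glauber dynamics for discrete spin models, *Lecture Notes in Math.* **1717**, 93–191, Springer, Berlin (1999).

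[18] F. Martinelli and E. Olivieri, Approach to equilibrium of Glauber dynamics in the one phase region I, II, *Comm. Math. Phys.* **161**, 447–486 and 487–514 (1994).

[19] A. Pisztora, Surface order large deviations for Ising, Potts and percolation models, *Probab. Theory Related Fields* **104**, 427–466 (1996).

[20] D.W. Stroock and B. Zegarlinski, The logarithmic Sobolev inequality for discrete spin systems on a lattice, *Comm. Math. Phys.* **149**, 175–194 (1992).

[21] L.E. Thomas, Bound on the mass gap for finite volume stochastic Ising models at low temperature, *Comm. Math. Phys.* **126**, 1–11 (1989).

[22] C. Yin and V. Khemani, Fast mixing and thermal phases from strong decay of correlations, arXiv:2611.17433 (2026).
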